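# How Trace Norm Regularization Splits a Low-Rank Effect Among Nearly Identical Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines what the trace norm estimator of the low-rank linear regression model (L2RM) does when a causal covariate has $m$ nearly identical proxies, as genetic markers in tight linkage disequilibrium do. As the proxies approach exact copies, the Lasso keeps one covariate of such a block. We show that the trace norm estimator instead divides a rank-$r$ coefficient matrix according to a random semidefinite program. For coefficient matrices with equal nonzero singular values, we solve this program asymptotically. When $m$ is polynomially smaller than $r^{5/3}$, nearly every proxy is selected and the estimated ranks add up to about $0.615\,rm^{2/5}$. When $m$ is of order $r^{5/3}$, the selected proportion is given by the Tracy–Widom law. For larger $m$, about $\frac12r^{5/3}\{\frac32\log(m/r^{5/3})\}^{1/3}$ proxies are selected, nearly all with rank one. We also exhibit a regime in which rank-one screening puts the causal covariate first and the estimation step then sets its coefficient to zero.

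**Keywords:** Gaussian orthogonal ensemble; Linkage disequilibrium; Low rank; Matrix linear regression; Trace norm.

## 1. Introduction

Imaging genetic studies relate a matrix response, such as a brain connectivity matrix, to many single-nucleotide polymorphisms (SNPs). For this purpose, Kong, An, Zhang, and Zhu (2020) proposed the L2RM

$$Y_i=\sum_l x_{il}B_l+E_i,\qquad i=1,\dots,n,\tag{1}$$

with low-rank $p\times q$ coefficient matrices $B_l$. They screen covariates by the spectral norm of $\widehat B_l^M=n^{-1}\sum_ix_{il}Y_i$ and then minimize, over the retained covariates,

$$Q(B)=\frac1{2n}\sum_{i=1}^n\Big\|Y_i-\sum_lx_{il}B_l\Big\|_F^2+\lambda\sum_l\|B_l\|_*.\tag{2}$$

In their data analysis, the seven retained SNPs form two groups with identical genotypes. This is to be expected, since a marginal screen that keeps a SNP also keeps its near copies. It raises a question: how does (2) distribute one low-rank effect among nearly identical covariates, and what do the estimated ranks then measure?

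Two lines of research bear on this question. The first concerns regularized regression. The Lasso tends to pick one member of a correlated group (Zou and Hastie 2005). Knight and Fu (2000) studied it under nearly singular designs, and we borrow that asymptotic device. Guarantees on the rank of trace norm estimators assume a nonsingular limiting design (Bach 2008; Kong et al. 2020, Theorem 4) or a restricted isometry (McRae 2024). Near copies violate both assumptions.

The second line concerns ranks in semidefinite programming. The program that arises below is, apart from a ridge term, the one for optimally discriminating quantum states (Yuen, Kennedy, and Lax 1975). Its two-state case has an explicit solution (Helstrom 1976), and Montanaro (2007) bounded its value for random pure states. The general bound of Pataki (1998) only places its total rank between $r$ and order $\min(rm^{1/2},r^2)$. Amelunxen and Bürgisser (2015) obtained rank distributions for programs with Gaussian constraints. The exponent $2/5$, and its origin at a spectral edge, are known from vector spin glasses (Aspelmeier and Moore 2004), which correspond to the Max-Cut relaxation. For rigorous work on ranks of random programs, see Bhardwaj and Narayanan (2026) and the preprint arXiv:2612.48601, where a thresholded allocation of similar shape appears. Our program couples a diverging number of matrices through one deterministic matrix equation, and we know of no rank asymptotics for it.

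This article makes three contributions.

- We derive the limit of the estimator on a block of nearly identical covariates, with the exact limiting law of the ranks for a block of two.
- We solve the limiting program for large blocks and ranks. This gives the total rank and the number of selected covariates, with sharp constants, in three regimes.
- We show that the estimation step can discard a covariate that the screening step has correctly ranked first.

Section 2 sets up the design and the limiting program, and Section 3 states the results. Section 4 returns to the data analysis of Kong et al. (2020), and Section 5 discusses limitations.

## 2. Methodology

We address three issues:

- (I) the limit of the minimizer of (2) as the covariates merge;
- (II) the ranks of that limit when the block is large;
- (III) the interaction between screening and estimation.

### 2.1. A Block of Nearly Identical Covariates

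Covariate $0$ is causal, and covariates $1,\dots,m$ are proxies with zero coefficients. The true value of $B_0$ has rank $r$. We write it as $B^*=bUDV^T$, where $U$ and $V$ have orthonormal columns, $b>0$, and $D$ is diagonal and positive definite with trace $r$.

The covariates are deterministic. As vectors in $\mathbb R^n$, they are

$$x_0=n^{1/2}e_0,\qquad x_l=n^{1/2}\{\rho e_0+(1-\rho^2)^{1/2}e_l\},\quad 1\le l\le m,\tag{3}$$

where $e_0,\dots,e_m$ are orthonormal and $0<\rho=\rho_n<1$. Thus each proxy has sample correlation $\rho$ with the causal covariate, and different proxies deviate from it in orthogonal directions. The minimizer $(\widehat B_0,\dots,\widehat B_m)$ of (2) is unique.

### 2.2. The Allocation Program

Let $G_1,\dots,G_m$ be independent $r\times r$ matrices from the Gaussian orthogonal ensemble (GOE), with density proportional to $\exp(-r\|G\|_F^2/4)$. For $\gamma\ge0$, consider

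$$\mathcal V=\max\Big\{\sum_{l=1}^m\Big(\langle G_l,A_l\rangle-\frac\gamma2\|A_l\|_F^2\Big):\ A_0,\dots,A_m\succeq0,\ \sum_{l=0}^mA_l=D\Big\}.\tag{4}$$

Put $G_0=0$, $\gamma_0=0$, and $\gamma_l=\gamma$ for $l\ge1$. By Slater's condition, a feasible $A$ is optimal exactly when some symmetric $\Lambda$ satisfies

$$S_l:=\Lambda-G_l+\gamma_lA_l\succeq0,\qquad S_lA_l=0,\qquad 0\le l\le m.\tag{5}$$

The value $\mathcal V$ is convex in $(G_1,\dots,G_m)$, and every maximizer is a subgradient, so $A$ is almost surely unique. So is $\Lambda$, because $\Lambda D=\sum_l(G_l-\gamma_lA_l)A_l$. We define

$$\underline k_l=\operatorname{rank}A_l\ \le\ \overline k_l=\dim\ker S_l .$$

For $D=I$, our approximate solution is $aF_l$, where

$$a=\frac2{1+2\gamma},\qquad F_l=(G_l-tI)_+,\qquad am\,\mathrm E\operatorname{tr}F_1=r.\tag{6}$$

Here $(\cdot)_+$ is the positive part of a symmetric matrix, and the last equation defines $t$.

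The heuristic behind (6) is as follows. Independently rotated matrices $A_l$ miss the constraint in (4) by a matrix of squared norm about $\sum_l\|A_l\|_F^2$. Tilting their eigenvectors to repair the error costs a quarter of that amount. The constraint therefore acts as an extra ridge penalty, which replaces $\gamma$ by $\gamma+1/2$.

## 3. Theoretical Properties

We first fix the rank and then let it diverge. Proofs are in Appendix B.

### 3.1. Theory for Fixed Rank

To address (I), we use the following assumptions.

(A0) The entries of $E_1,\dots,E_n$ are independent $N(0,\sigma^2)$.

(A1) The design is (3), and $n(1-\rho^2)\to h\in[0,\infty)$.

(A2) $\lambda\to0$ and $n^{1/2}\lambda\to\infty$, with $p,q,m$, and $B^*$ fixed.

*Remarks.* The scaling in (A1) is that of genotypes differing in a bounded number of subjects. The case $h=0$ describes still closer copies. Assumption (A2) is the tuning under which Kong et al. (2020) prove rank consistency.

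Let $W_l=\sigma^{-1}\sum_ie_{il}E_i$. These are independent standard Gaussian matrices. In (4), take

$$G_l=(2r)^{-1/2}(U^TW_lV+V^TW_l^TU)\quad(l\ge1),\qquad\gamma=(2h/r)^{1/2}\,b/\sigma .$$

**Theorem 1 (Limit of the estimator).** Under (A0)–(A2), $\widehat B_l-bUA_lV^T\to0$ in probability for every $l$, and

$$P(\underline k_l\le\operatorname{rank}\widehat B_l\le\overline k_l\text{ for all }l)\to1 .$$

Theorem 1 shows that the sum of the estimates is consistent, while its division stays random and does not depend on $\lambda$. When $r=1$ and $h=0$, exactly one covariate is selected. This case includes the Lasso.

**Theorem 2 (Two covariates).** Under (A0)–(A2) with $m=1$ and $h=0$, the pair $(\operatorname{rank}\widehat B_0,\operatorname{rank}\widehat B_1)$ converges in distribution to $(r-\iota,\iota)$, where $\iota$ is the number of positive eigenvalues of an $r\times r$ GOE matrix.

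This law does not depend on the singular values of $B^*$. One covariate takes the whole effect only when the GOE matrix is definite. That event has probability $\exp\{-(1+o(1))r^2\log(3)/4\}$ for large $r$ (Dean and Majumdar 2006).

### 3.2. Theory for Diverging Rank

To address (II), we add two assumptions.

(A3) The nonzero singular values of $B^*$ are equal, that is, $D=I$.

(A4) For a constant $C_0$, we have $r\to\infty$, $r^{1/C_0}\le m\le r^{C_0}$, and $0\le\gamma\le C_0$.

*Remarks.* Assumption (A4) allows $\gamma=0$, where (4) has no strong concavity. In statements about $\widehat B_l$ under (A4), the limit in $n$ is taken first. They hold whenever $n$ exceeds a threshold depending on the other parameters, which we do not quantify.

Let $k_l=\operatorname{rank}F_l$, $N=m\,\mathrm Ek_1$, and $\epsilon=\max(m^{-2/5},r^{-2/3})$.

**Theorem 3 (Solution of the allocation program).** Under (A3) and (A4), $N=r^{1+o(1)}/\epsilon$, and

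- (i) $\mathrm E\sum_{l=1}^m\|A_l-aF_l\|_*=o(r)$;
- (ii) $\mathrm E\sum_{l=1}^m(|\underline k_l-k_l|+|\overline k_l-k_l|)=o(N)$;
- (iii) $\mathrm E\,\overline k_0=o(r)$, and $P(\overline k_0=0)\to1$ if $m\ge r$.

Theorem 3 says that the proxies decouple: each receives the part of its own noise matrix lying above a common threshold. Part (ii) concerns exact ranks and does not follow from (i).

To state the consequences, let $\widehat R=\sum_{l\ge1}\operatorname{rank}\widehat B_l$ and $\widehat s=\#\{l\ge1:\widehat B_l\ne0\}$. Let $\mathrm{TW}_1$ be the GOE Tracy–Widom distribution function, and put

$$g(x)=\int_x^\infty\mathrm{Ai}^2(z)\,dz+\frac12\mathrm{Ai}(x)\int_{-\infty}^x\mathrm{Ai}(z)\,dz .$$

**Theorem 4 (Total rank and model size).** Under (A0)–(A4), the following hold in probability.

(i) If $m\le r^{5/3-c}$ for a fixed $c>0$, then

$$\widehat R\sim\frac2{3\pi}\Big\{\frac{15\pi(1+2\gamma)}8\Big\}^{3/5}rm^{2/5},$$

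and all but $o(m)$ proxies have rank $(1+o(1))\widehat R/m$.

(ii) If $m/r^{5/3}\to\alpha\in(0,\infty)$ and $\gamma$ is fixed, let $u$ solve $\alpha\int_u^\infty(x-u)g(x)\,dx=\gamma+1/2$. Then

$$\widehat R/m\to\int_u^\infty g(x)\,dx,\qquad\widehat s/m\to1-\mathrm{TW}_1(u).$$

(iii) If $m/r^{5/3}\to\infty$, then

$$\widehat R\sim\widehat s\sim\Big(\gamma+\frac12\Big)r^{5/3}\Big\{\frac32\log\frac m{r^{5/3}}\Big\}^{1/3}.$$

Theorem 4 locates a phase transition at $m\asymp r^{5/3}$. Below it, the penalty removes almost no proxy. Above it, the penalty removes almost all of them, but the survivors still far outnumber $r$. The figures in the abstract are those for $\gamma=0$.

### 3.3. Theory for the Two-Step Procedure

We turn to (III). Under (A3), every $\|\widehat B_l^M\|_{op}$ tends to $b$, so any fixed screening threshold below $b$ retains the whole block. The order within the block is still informative. Let $\Phi$ be the standard normal distribution function.

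**Theorem 5 (Screening versus estimation).** Under (A0)–(A3),

$$P\Big(\|\widehat B_0^M\|_{op}>\max_{l\ge1}\|\widehat B_l^M\|_{op}\Big)\to\Phi\{\gamma(r/8)^{1/2}\}^m .$$

Suppose also that (A4) holds, $m\ge r$, and $\gamma^2r/\log m\to\infty$. Then, with probability tending to one, screening ranks the causal covariate first and $\widehat B_0=0$.

In this regime the data identify the causal covariate, and it is the penalty that loses it.

## 4. The Philadelphia Neurodevelopmental Cohort Analysis

Kong et al. (2020) report ranks $11,11,11$ for three identical SNPs and $8,8,8,8$ for four others. For identical covariates, (2) does not determine these ranks. If the sum of a group's estimates has singular value decomposition $\widehat U\widehat D\widehat V^T$, then every choice $\widehat UA_l\widehat V^T$ with $A_l\succeq0$ and $\sum_lA_l=\widehat D$ is also a minimizer.

Our results describe how this tie is broken when the genotypes differ slightly. The individual ranks then reflect the noise and the number of proxies in the panel. The sum over the block remains consistent, so it is the natural quantity to report. We have not reanalyzed the data.

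## 5. Discussion

We have shown that trace norm regularization spreads one low-rank effect over many nearly identical covariates, and we have computed the resulting ranks.

The sharp results assume white Gaussian noise, the design (3), and equal singular values. For unequal singular values, Theorems 1 and 2 apply, but the large-block asymptotics remain open. Our error exponents are small, and we have not tested the formulas numerically at moderate $r$.

## Appendix A: Auxiliary Lemmas

Throughout this appendix, (A3) and (A4) hold, so $\epsilon\le r^{-c}$ and $r\epsilon^{3/2}\ge1$. We write $x\lesssim y$ for $x\le r^{o(1)}y$, and $\tilde O(y)$ for a quantity whose absolute value is $\lesssim y$. The $o(1)$ terms are deterministic and uniform in all indices.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(r^{-C})$ for every $C$. All variables that we average have polynomially bounded second moments, so such failures are negligible.

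Put $\tau=r^{-1}\operatorname{tr}$ and $X^\circ=X-\tau(X)I$. For families of matrices, write

$$\langle X,A\rangle=\sum_{l=0}^m\langle X_l,A_l\rangle,\qquad\|A\|^2=\sum_{l=1}^m\|A_l\|_F^2 .$$

Let $M_l=(tI-G_l)_+$, so that $M_0=tI$ and $F_0=0$. Let $\Pi_l(y)$ be the spectral projection of $M_l$ on $[0,y]$, and let $R_l(y)$ be the pseudoinverse of $M_l\{I-\Pi_l(y)\}$. With $\eta=\epsilon^{4/5}$, set $M_l^\le=M_l\Pi_l(\eta)$ and $M_l^>=M_l-M_l^\le$.

The first two lemmas are known results.

**Lemma 1.** Let $\mu_1,\dots,\mu_r$ be the eigenvalues of $G_1$, and let $f(z)=(2\pi)^{-1}(4-z^2)_+^{1/2}$.

(a) W.o.p., $\|G_1\|_{op}\le2+r^{-2/3+o(1)}$ and $\sup_y|\#\{j:\mu_j>y\}-r\int_y^\infty f|\lesssim1$.

(b) Uniformly for $|x|\le r^{o(1)}$, the mean density of the points $r^{2/3}(\mu_j-2)$ is $(1+o(1))g(x)$. For the Gaussian unitary ensemble (GUE) with the same scaling, it is $(1+o(1))\int_x^\infty\mathrm{Ai}^2$. The function $g$ is positive, with $g(x)\sim|x|^{1/2}/\pi$ at $-\infty$ and $g(x)\sim(16\pi)^{-1/2}x^{-1/4}\exp(-2x^{3/2}/3)$ at $+\infty$.

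(c) The variable $\lfloor\#\{j:\mu_j>y\}/2\rfloor$ is stochastically dominated by the number of GUE eigenvalues above $y$.

Part (a) is the rigidity theorem of Erdős, Yau, and Yin (2012). Part (b) is the classical result of inserting the uniform Airy approximation of Hermite functions (Olver 1974, chap. 11) into the exact densities (Mehta 2004); see also Johnstone and Ma (2012). Part (c) follows from the superposition identity of Forrester and Rains (2001): the even-ranked points of the union of independent GOE spectra of sizes $r$ and $r+1$, with a common weight, form a GUE spectrum.

**Lemma 2** (Meckes 2019, Theorem 5.17). Let $O_1,\dots,O_m$ be independent and Haar distributed on $SO(r)$. If $\varphi$ is $L$-Lipschitz for the distance $(\sum_l\|O_l-O_l'\|_F^2)^{1/2}$, then $P(|\varphi-\mathrm E\varphi|>y)\le2\exp(-cry^2/L^2)$.

**Lemma 3.** (a) We have $|t-2|\lesssim\epsilon$, $N=r^{1+o(1)}/\epsilon$, and $m\,\mathrm E\operatorname{tr}\Pi_1(\epsilon)\lesssim N$. For every fixed $c>0$,

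$$m\,\mathrm E\#\{j:|\mu_j-t|\le\epsilon^{1+c}\}=o(N).$$

(b) W.o.p., for all $l\ge1$ and $\epsilon\le y\le10$,

$$\|F_l\|_{op}\lesssim\epsilon,\qquad\operatorname{tr}\Pi_l(y)\lesssim ry^{3/2},\qquad\tau R_l(y)=1+\tilde O(y^{1/2}).$$

Moreover, w.o.p., $\sum_{l\ge1}\operatorname{tr}\Pi_l(\epsilon)\lesssim r/\epsilon$, $a\sum_l\tau F_l=1+\tilde O(\epsilon)$, and $\|F\|^2\lesssim\epsilon r$.

*Proof.* Passing to a subsequence, assume that $\log m/\log r$ converges. Suppose first that the limit is below $5/3$. For $y\asymp\epsilon$, Lemma 1(a) gives

$$\mathrm E\#\{j:\mu_j>2-y\}\sim\frac{2ry^{3/2}}{3\pi},\qquad\mathrm E\sum_j(\mu_j-2+y)_+\sim\frac{4ry^{5/2}}{15\pi}.$$

Hence

$$2-t\sim\Big(\frac{15\pi}{4am}\Big)^{2/5},\qquad N\sim\frac2{3\pi}mr(2-t)^{3/2}.\tag{A.1}$$

Otherwise $\epsilon=r^{-2/3+o(1)}$. By Lemma 1(a) and (b), $u=r^{2/3}(t-2)$ then satisfies $-r^{o(1)}\le u\le C(\log r)^{2/3}$ and

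$$am\int_u^\infty(x-u)g(x)\,dx\sim r^{5/3},\qquad N\sim m\int_u^\infty g(x)\,dx.\tag{A.2}$$

Part (a) follows from these formulas and the asymptotics of $g$.

The first three claims in (b) follow from Lemma 1(a), using $\int f(z)(2-z)^{-1}dz=1$ and $(ry)^{-1}\le y^{1/2}$. The next two follow from Bernstein's inequality, since w.o.p. $\operatorname{tr}\Pi_l(\epsilon)\lesssim r\epsilon^{3/2}$ and $\tau F_l\lesssim\epsilon^{5/2}$. The last follows from $\|F_l\|_F^2\le\|F_l\|_{op}\operatorname{tr}F_l$. $\square$

In Lemmas 4–6, we condition on spectra for which the conclusions of Lemmas 1(a) and 3(b) hold, and $\mathrm E'$ denotes the conditional expectation. The eigenvector matrices $O_l$ of the $G_l$ are then independent and Haar distributed on $SO(r)$.

A *test* is a family $X_l=O_lT_lO_l^T$ with $X_0=0$, where the symmetric matrices $T_l$ depend only on the spectra and satisfy

$$\|T_l\|_{op}\le\epsilon^{1/2},\qquad\operatorname{rank}T_l\lesssim r\epsilon^{3/5},\qquad\|T\|^2\lesssim\epsilon r .$$

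**Lemma 4.** For a test $X$, put $L=\sum_lX_l^\circ$. With probability at least $1/2$, $\|L\|_{op}\lesssim\epsilon^{1/2}$ and

$$M_l^>-X_l+L+\beta I\succeq0\quad(0\le l\le m),\qquad\beta=\|X\|^2/r+r^{o(1)}\epsilon^{1.1}.$$

*Proof.* The $X_l^\circ$ are independent and centered, and $\sum_l\mathrm E'(X_l^\circ)^2\preceq r^{-1}\|X\|^2I$. The matrix Bernstein inequality (Tropp 2012) gives $\|L\|_{op}\lesssim\epsilon^{1/2}$ w.o.p. This settles $l=0$.

For $k<l$, the variables $\langle X_k^\circ,X_l^\circ\rangle$ are centered and uncorrelated. Their variances are at most $Cr^{-2}\|T_k\|_F^2\|T_l\|_F^2$, because $SO(r)$ acts irreducibly on traceless symmetric matrices. Hence $\|L\|_F^2\le(1+r^{-1/2})\|X\|^2$ with probability $1-o(1)$. Since $\|T_l\|_F^2\lesssim r\epsilon^{1.6}$, every matrix $H=L-X_l^\circ$ then satisfies

$$\|H\|_{op}\lesssim\epsilon^{1/2},\qquad\tau H^2\le\|X\|^2/r+\tilde O(\epsilon^{1.3}).$$

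Fix $l\ge1$, and condition on $O_l$ and on the eigenvalues of $H$. Then $H$ is a Haar rotation of a fixed traceless matrix. For a unit vector $w$, the variable $w^THw$ is centered and $2\|H\|_{op}$-Lipschitz. For any fixed projection $\Pi$, Lemma 2 and a net of its range give, w.o.p.,

$$\|\Pi H\Pi\|_{op}\lesssim\|H\|_{op}(\tau\Pi)^{1/2}.$$

Let $\Pi=\Pi_l(\eta)$ and $R=R_l(\eta)$. Apply this bound to each $\Pi_l(2^j\eta)$, and split $R$ into the corresponding dyadic bands. We obtain

$$\alpha_1:=\|\Pi H\Pi\|_{op}\lesssim\epsilon^{1.1},\qquad\alpha_2:=\|R^{1/2}HR^{1/2}\|_{op}\lesssim(\epsilon/\eta)^{1/2}=\epsilon^{0.1}.$$

Now let $w$ be a unit vector in the range of $\Pi$. Then $Rw=0$, and the law of $Hw$ is invariant under rotations fixing $w$. Thus $\|R^{1/2}Hw\|$ has second moment at most $\tau(H^2)\operatorname{tr}(R)/(r-1)$. It is also $2\eta^{-1/2}\|H\|_{op}$-Lipschitz. Lemma 2 and an $r^{-1}$-net give, w.o.p.,

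$$\alpha_3:=\|R^{1/2}H\Pi\|_{op}\le(\tau H^2)^{1/2}+\tilde O(\epsilon^{1/2}\eta^{1/4}).$$

Any unit vector can be written as $w=\Pi w+R^{1/2}z$ with $z=(M_l^>)^{1/2}w$. Therefore

$$w^T(M_l^>+H)w\ge(1-\alpha_2)\|z\|^2-2\alpha_3\|z\|-\alpha_1\ge-\frac{\alpha_3^2}{1-\alpha_2}-\alpha_1\ge-\frac{\|X\|^2}r-\tilde O(\epsilon^{1.1}).$$

Finally, $L-X_l=H-\tau(X_l)I$ and $|\tau X_l|\lesssim\epsilon^{1.1}$. A union bound over $l$ ends the proof. $\square$

The next lemma allows the test to depend on the optimizer.

**Lemma 5.** Let $\mathcal N$ be a set of at most $e^d$ tests, with $d\ge1$. W.o.p., for all $X\in\mathcal N$ and all $A$ feasible in (4),

$$\langle M^>,A\rangle\ge\langle X,A\rangle-\|X\|^2-r^{o(1)}\{\epsilon^{1.1}r+(\epsilon d/r)^{1/2}\|A\|\}.$$

*Proof.* For each test, the conclusion of Lemma 4 holds on a subset of $SO(r)^m$ of measure at least $1/2$. Apply Lemma 2 to the distance from this subset, and take a union bound. W.o.p., for every test there is a point $O'$ of its subset such that $\Omega_l=O_l'O_l^T$ satisfies $\sum_l\|\Omega_l-I\|_F^2\lesssim d/r$.

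Put $\Omega_0=I$, and let $L'$ be the value of $L$ at $O'$. Then

$$\Omega_l(M_l^>-X_l)\Omega_l^T+L'+\beta I\succeq0 .$$

Take the inner product with $\Omega_lA_l\Omega_l^T$ and sum over $l$. Since $\sum_lA_l=I$ and $\operatorname{tr}L'=0$,

$$\langle M^>-X,A\rangle+\beta r\ge-\sum_l\langle L',\Omega_lA_l\Omega_l^T-A_l\rangle\ge-2\|L'\|_{op}\sum_l\|\Omega_l-I\|_F\|A_l\|_F .$$

The Cauchy–Schwarz inequality gives the claim. $\square$

Define $\Psi(A)=\langle F-M,A\rangle-\gamma\|A\|^2/2$. For feasible $A$, this is the objective in (4) minus $rt$.

**Lemma 6.** There are matrices $\tilde A_l\succeq0$ such that, with $\Xi=\sum_l\tilde A_l-I$,

$$\mathrm E'\Psi(\tilde A)\ge\frac a2\|F\|^2-\tilde O(\epsilon^{1.1}r),\qquad\mathrm E'\|\Xi\|_F^2\lesssim\epsilon^{1.2}r .$$

*Proof.* Since $\tau F_l\lesssim\epsilon$, we can divide $\{1,\dots,m\}$ into $J=\lceil\epsilon^{-0.1}\rceil$ groups $\mathcal I_i$ with weights $\omega_i=a\sum_{l\in\mathcal I_i}\tau F_l\le2/J$. Put

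$$H=\frac a2\sum_lF_l^\circ,\qquad H_i=\frac a2\sum_{l\notin\mathcal I_i}F_l^\circ,\qquad R_l=R_l(\epsilon^{0.2}).$$

Set $\tilde A_0=0$ and

$$\tilde A_l=a(I-R_lH_i)F_l(I-H_iR_l),\qquad l\in\mathcal I_i .$$

As in Lemma 4, $\|H_i\|_{op}\lesssim\epsilon^{1/2}$ w.o.p., so $\|R_lH_i\|_{op}\lesssim\epsilon^{0.3}$ and

$$\|\tilde A_l-aF_l\|_F\lesssim\epsilon^{0.3}\|F_l\|_F .\tag{A.3}$$

Let $\mathrm E_i$ average over the $O_l$ with $l\in\mathcal I_i$, which leaves $H_i$ fixed. An eigenvector $v$ in the range of $F_l$ is uniform on the sphere. Given $v$, the matrix $R_l$ is Haar rotated on $v^\perp$, with mean $\{1+\tilde O(\epsilon^{0.1})\}(I-vv^T)$. Since $\mathrm E_i(v^TH_iv)vv^T=2H_i/\{r(r+2)\}$, we get

$$\mathrm E_iR_lH_iF_l=\{1+\tilde O(\epsilon^{0.1})\}\tau(F_l)H_i,\tag{A.4}$$

$$\mathrm E_i\operatorname{tr}(F_lH_iR_lH_i)\le\{1+\tilde O(\epsilon^{0.1})\}\tau(F_l)\|H_i\|_F^2.\tag{A.5}$$

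Put $z=(I-vv^T)H_iv$. Given $v$, the mean of $R_lzz^TR_l$ annihilates $v$ and is invariant under rotations fixing $v$ and $z$. It is therefore at most $\|R_l\|_{op}^2\{zz^T+\|z\|^2I/(r-2)\}$. Averaging over $v$ gives

$$\|\mathrm E_iR_lH_iF_lH_iR_l\|_{op}\le C\|R_l\|_{op}^2\|H_i\|_{op}^2\,\tau F_l\lesssim\epsilon^{0.6}\tau F_l.\tag{A.6}$$

Because $F_lR_l=F_lM_l=0$ and $R_lM_lR_l=R_l$,

$$\langle F_l-M_l,\tilde A_l\rangle=a\|F_l\|_F^2-a\operatorname{tr}(F_lH_iR_lH_i).$$

Also, $\mathrm E'\|H_i\|_F^2\le a^2\|F\|^2/4$. By (A.3) and (A.5),

$$\mathrm E'\Psi(\tilde A)\ge(a-a^2/4-\gamma a^2/2)\|F\|^2-\tilde O(\epsilon^{1.1}r),$$

and the coefficient equals $a/2$.

For the second claim, write $\Xi=\tilde O(\epsilon)I+2H+\sum_l(\tilde A_l-aF_l)$. Within a group, the last summands are independent under $\mathrm E_i$. By (A.3), replacing them by their $\mathrm E_i$-means causes a total mean squared error $\lesssim J\epsilon^{0.6}\|F\|^2\lesssim\epsilon^{1.5}r$. By (A.4) and (A.6), the means add up to $-2\sum_i\omega_iH_i$, with mean squared error $\lesssim\epsilon^{1.2}r$. Finally,

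$$H-\sum_i\omega_iH_i=\tilde O(\epsilon)H+\sum_i\omega_i(H-H_i).$$

The $H-H_i$ are independent and centered, so this has mean squared norm $\lesssim J^{-2}\epsilon r\le\epsilon^{1.2}r$. $\square$

The last lemma bounds the kernel of $S_l$ by Gaussian integration by parts. The idea is related to the identification of the Lasso's model size with its degrees of freedom (Zou, Hastie, and Tibshirani 2007).

**Lemma 7.** Fix $l\ge1$. Let $P_l$ project onto the span of the eigenvectors of $A_l$ that lie in $\ker S_l$ and have eigenvalue at most $1/2$. Let $\phi\ge0$ be smooth with compact support, let $\mu_j$ be the eigenvalues of $G_l$, and put

$$\Theta(\mu)=\frac r2\mu\phi(\mu)-\sum_{j=1}^r\frac{\phi(\mu)-\phi(\mu_j)}{\mu-\mu_j}-\phi'(\mu).$$

Then

$$\mathrm E\big[\{\operatorname{tr}\phi(G_l)P_l\}^2\,;\ \max_j\|G_j\|_{op}\le3\big]\le C\,\mathrm E\operatorname{tr}\{A_l\phi(G_l)\Theta(G_l)\}.$$

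*Proof.* Assume $\max_j\|G_j\|_{op}\le3$. For a symmetric $\Delta$, put $X=c(P_l\Delta P_l)_+$. For $s>0$, the matrices

$$A_j(s)=(I+sX)^{-1/2}(A_j+s1_{\{j=l\}}X)(I+sX)^{-1/2}$$

are feasible. By (5), their objective is $\mathcal V-\langle S,A(s)\rangle-\gamma\|A(s)-A\|^2/2$. Since $S_lX=0$ and $S_j\preceq S_l+(6+\gamma)I$,

$$\langle S,A(s)\rangle=\frac{s^2}4\sum_j\operatorname{tr}(XS_jXA_j)+O(s^3)\le Cs^2\|X\|_F^2+O(s^3).$$

Also, $\|A(s)-A\|\le2s\|X\|_F+O(s^2)$, because $\sum_jA_j^2\preceq I$. As $A_l$ commutes with $P_l$ and is at most $1/2$ on its range,

$$\langle\Delta,A_l(s)-A_l\rangle=cs\operatorname{tr}\{(P_l\Delta P_l)_+^2(I-A_l)\}+O(s^2)\ge\frac{cs}2\|(P_l\Delta P_l)_+\|_F^2+O(s^2).$$

Taking $c$ small and viewing $\mathcal V$ as a function of $G_l$, we obtain

$$\mathcal V(G_l+s\Delta)\ge\mathcal V(G_l)+s\langle\Delta,A_l\rangle+c's^2\|(P_l\Delta P_l)_+\|_F^2+O(s^3).$$

The function $\mathcal V$ is convex and Lipschitz. It has a Hessian $\mathcal H$ almost everywhere, and its distributional Hessian dominates $\mathcal H$ (Evans and Gariepy 1992, secs. 6.3–6.4). Using both $\Delta$ and $-\Delta$ above gives $\langle\Delta,\mathcal H\Delta\rangle\ge c'\|P_l\Delta P_l\|_F^2$.

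Let $\mathcal W$ be the positive semidefinite operator $\Delta\mapsto\phi(G_l)\Delta\phi(G_l)$. On symmetric matrices, the map $\Delta\mapsto Z\Delta Z^T$ has trace $\{(\operatorname{tr}Z)^2+\operatorname{tr}Z^2\}/2$. Taking $Z=P_l\phi(G_l)$ shows that

$$\operatorname{Tr}(\mathcal{HW})\ge c'\{\operatorname{tr}\phi(G_l)P_l\}^2/2 .$$

Let $(\Delta_\alpha)$ be an orthonormal basis of the symmetric matrices, with directional derivatives $\partial_\alpha$. Since $\nabla\mathcal V=A_l$, integration by parts against the GOE density gives

$$\mathrm E\operatorname{Tr}(\mathcal{HW})\le\mathrm E\operatorname{tr}\Big[\Big\{\frac r2G_l\phi(G_l)-2\sum_\alpha\Delta_\alpha\partial_\alpha\phi(G_l)\Big\}A_l\phi(G_l)\Big].$$

In the eigenbasis of $G_l$, the derivative of $\phi(G_l)$ multiplies entries by divided differences of $\phi$. The matrix in braces is therefore $\Theta(G_l)$. $\square$

## Appendix B: Proof of Theorems

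**Proof of Theorem 1.** Put $\kappa=(1-\rho^2)^{1/2}$ and $\nu=\sigma n^{-1/2}$. Up to a constant,

$$Q(B)=\frac12\Big\|B^*+\nu W_0-B_0-\rho\sum_{l\ge1}B_l\Big\|_F^2+\frac12\sum_{l\ge1}\|\nu W_l-\kappa B_l\|_F^2+\lambda\sum_{l\ge0}\|B_l\|_* .$$

The law of $(W_l)$ does not depend on $n$, so we fix a realization for which the solution of (5) is unique. Comparison with $(B^*,0,\dots,0)$ shows that the $\widehat B_l$ are bounded.

Let $\widehat B=\widehat B_0+\rho\sum_{l\ge1}\widehat B_l$, $Z=(B^*+\nu W_0-\widehat B)/\lambda$, and $\zeta=\kappa\nu/\lambda$. By (A1) and (A2), $\nu=o(\lambda)$, $\zeta=o(\lambda)$, and $1-\rho=o(\zeta)$. The optimality conditions read

$$Z_l:=Z+\zeta C_l\in\partial\|\widehat B_l\|_*,\qquad C_0=0,\qquad C_l=W_l-\sigma^{-1}h^{1/2}\widehat B_l+o(1)\quad(l\ge1).$$

Since $\langle\widehat B_l,Z_l-UV^T\rangle\ge0$,

$$\lambda\langle Z,Z-UV^T\rangle+\langle B^*,UV^T-Z\rangle=\langle\nu W_0-\widehat B,Z-UV^T\rangle\le o(\lambda).$$

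The second term on the left is $b\sum_jD_{jj}\{1-(U^TZV)_{jj}\}$, a sum of nonnegative terms. Thus $\langle Z,UV^T\rangle\to r$ and $\|Z\|_F^2\le r+o(1)$, so $Z\to UV^T$.

Take a subsequence along which every $\widehat B_l$ converges. Each limit has $UV^T$ as a subgradient of the trace norm, and hence equals $bU\bar A_lV^T$ for some $\bar A_l\succeq0$. Since $\widehat B\to B^*$, we have $\sum_l\bar A_l=D$.

Choose an orthonormal basis $V_n\to V$ of the leading $r$-dimensional eigenspace of $Z^TZ$, and write $I-Z_l^TZ_l\succeq0$ in the basis $(V_n,V_n^\perp)$. The lower right block tends to $I$, and the off-diagonal blocks are $O(\zeta)$. The Schur complement, divided by $(2r)^{1/2}\zeta$, is

$$S_{l,n}=\Lambda_n-G_l+\gamma_l\bar A_l+o(1)\succeq0,\qquad\Lambda_n=\frac{V_n^T(I-Z^TZ)V_n}{(2r)^{1/2}\zeta}.$$

The row space of $\widehat B_l$ lies in the kernel of $I-Z_l^TZ_l$. Therefore

$$S_{l,n}V_n^T\widehat B_l^TU=0,\qquad\operatorname{rank}\widehat B_l\le\dim\ker S_{l,n}.$$

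Summing the first relation over $l$ shows that $\Lambda_n\{bD+o(1)\}$ converges, and so $\Lambda_n$ converges. The limits satisfy (5), whence $\bar A=A$ and $S_{l,n}\to S_l$. Since the subsequence was arbitrary, lower semicontinuity of rank gives both rank bounds. $\square$

**Proof of Theorem 2.** Here $G_1=S_0-S_1$, and $G_1$ is almost surely nonsingular. Its quadratic form is nonnegative on $\ker S_1$ and nonpositive on $\ker S_0$. Thus $\overline k_1\le\iota$ and $\overline k_0\le r-\iota$. Since $A_0+A_1=D$, we also have $\underline k_0+\underline k_1\ge r$. Equality holds throughout, and Theorem 1 applies. $\square$

**Proof of Theorem 3.** The order of $N$ is given by Lemma 3. The rest of the proof has five steps. In the first three, we condition on the spectra as before, and pathwise inequalities are understood to hold w.o.p.

*Step 1: the basic inequality.* Put $K=\Lambda-tI$. By (5),

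$$K=\sum_l(F_l-M_l-\gamma_lA_l)A_l .$$

The column of blocks $A_l^{1/2}$ is an isometry, so

$$\|K\|_F^2\le\sum_l\|(F_l-M_l-\gamma_lA_l)A_l^{1/2}\|_F^2\le C\{2\langle F,A\rangle-\Psi(A)\}.$$

Here $\langle F,A\rangle\lesssim\epsilon r$. Concavity and (5) give $\Psi(\tilde A)\le\Psi(A)+\langle K,\Xi\rangle$. With Lemma 6, these inequalities yield, in turn,

$$\mathrm E'\|K\|_F^2\lesssim\epsilon r,\qquad\mathrm E'\Psi(A)\ge\frac a2\|F\|^2-\tilde O(\epsilon^{1.1}r),\qquad\mathrm E'\langle M,A\rangle\lesssim\epsilon r.\tag{B.1}$$

Apply Lemma 5 to tests $X=aF/2+X'$. Using $1-a/2=\gamma a$ and completing the square gives

$$\langle M^\le,A\rangle+\langle X',A-aF\rangle+\frac\gamma2\|A-aF\|^2\le\|X'\|^2+\frac a2\|F\|^2-\Psi(A)+r^{o(1)}\{\epsilon^{1.1}r+(\epsilon d/r)^{1/2}\|A\|\}.\tag{B.2}$$

First take $X'=0$ and $d=1$. Since $\|A\|^2\le r$, we get $\Psi(A)\le a\|F\|^2/2+\tilde O(\epsilon^{1.1}r)$. Define

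$$\Gamma=\big|a\|F\|^2/2-\Psi(A)\big|+\epsilon^{1.1}r .$$

Together with (B.1), this shows that

$$\mathrm E'\Gamma\lesssim\epsilon^{1.1}r,\qquad\mathrm E'\langle M^\le,A\rangle\lesssim\epsilon^{1.1}r.\tag{B.3}$$

Below, $X'$ depends on $A$ but belongs to a class that, in the eigenbases of the $G_l$, depends only on the spectra. We take $\mathcal N$ to be an $r^{-2}$-net of the class. The approximation error in (B.2) is negligible.

*Step 2: a bound on $\|A\|$.* Put $\Pi_l=\Pi_l(\epsilon^{2/5})$. Pool the eigenvalues of all the $\Pi_lA_l\Pi_l$, and let $\xi$ be the sum of the $r$ largest. The pooled eigenvalues lie in $[0,1]$ and sum to at most $r$, so the sum of their squares is at most $\xi$. Hence

$$\|A\|^2\le\xi+2\sum_{l\ge1}\operatorname{tr}\{(I-\Pi_l)A_l\}\le\xi+2\epsilon^{-2/5}\langle M,A\rangle .$$

Let $\theta=\epsilon^{8/15}$. Let $X_l'$ be $\theta$ times the projection onto the eigenvectors in block $l$ that contribute positively to $\xi$. Such a family is specified by at most $r$ block indices and as many unit vectors, each in a space of dimension $\lesssim r\epsilon^{3/5}$. Thus $d\lesssim r^2\epsilon^{3/5}$.

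Also, $\|X'\|^2\le\theta^2r$ and $\langle X',aF\rangle\lesssim\theta\epsilon r$. Dividing (B.2) by $\theta$ gives

$$\xi\lesssim\theta r+\Gamma/\theta+(\theta r)^{1/2}\|A\| .$$

It follows that $\|A\|^2\lesssim\theta r+\Gamma/\theta+\epsilon^{-2/5}\langle M,A\rangle$, and so

$$\mathrm E'\|A\|^2\lesssim\epsilon^{8/15}r.\tag{B.4}$$

*Step 3: part (i) and the lower bound on the ranks.* Now put $\Pi_l=\Pi_l(\epsilon)$, $\delta=\epsilon^{1/120}$, and

$$X_l'=\delta\epsilon\operatorname{sgn}(\Pi_lA_l\Pi_l-aF_l).$$

By Lemma 3, $\|X'\|^2\lesssim\delta^2\epsilon r$ and $d\lesssim\sum_l(\operatorname{tr}\Pi_l)^2\lesssim r^2\epsilon^{1/2}$. By (B.4),

$$(\epsilon d/r)^{1/2}\,\mathrm E'\|A\|\lesssim\epsilon^{3/4+4/15}r=\delta^2\epsilon r .$$

Hence (B.2) gives $\mathrm E'\sum_{l\ge1}\|\Pi_lA_l\Pi_l-aF_l\|_*\lesssim\delta r$.

The mass outside these windows satisfies

$$\sum_l\operatorname{tr}\{(I-\Pi_l)A_l\}\le\epsilon^{-1}\langle M^\le,A\rangle+\eta^{-1}\langle M,A\rangle,$$

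which has mean $\lesssim\epsilon^{0.1}r$. Moreover,

$$\|A_l-\Pi_lA_l\Pi_l\|_*\le2[\operatorname{tr}\{(I-\Pi_l)A_l\}\operatorname{tr}A_l]^{1/2}.$$

By the Cauchy–Schwarz inequality, $\mathrm E\sum_{l\ge1}\|A_l-aF_l\|_*\lesssim\delta r$, which proves (i).

If $F_l$ has $j$ eigenvalues above $\delta^{1/2}\epsilon$, then $\|A_l-aF_l\|_*\ge a\delta^{1/2}\epsilon(j-\underline k_l)_+$ by Mirsky's inequality. Lemma 3(a) therefore gives

$$\mathrm E\sum_{l\ge1}(k_l-\underline k_l)_+\le o(N)+\tilde O(\delta^{1/2}r/\epsilon)=o(N).\tag{B.5}$$

*Step 4: the upper bound on the ranks.* Fix a smooth $\psi$ with $1_{[1,2]}\le\psi\le1_{[1/2,4]}$. For each $y=2^j\epsilon^{1.01}\le5$ with $j\ge0$, apply Lemma 7 to $\phi_y(\mu)=\psi\{(t-\mu)/y\}$.

As a function of $z$, the quotient $\{\phi_y(\mu)-\phi_y(z)\}/(\mu-z)$ has total variation $O(1/y)$. By Lemma 1(a), w.o.p.,

$$\Theta(\mu)=r\phi_y(\mu)\Big\{\frac\mu2-\mathrm{p.v.}\!\int\frac{f(z)}{\mu-z}\,dz\Big\}+r\,\mathrm{p.v.}\!\int\frac{\phi_y(z)f(z)}{\mu-z}\,dz+\tilde O(1/y).$$

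The expression in braces has absolute value $(\mu^2-4)_+^{1/2}/2$, which is $\lesssim\epsilon^{1/2}$ on the spectrum. The function $\phi_yf$ is supported on an interval of length at most $4y$, and its $\frac12$-Hölder constant is $\lesssim(1+\epsilon/y)^{1/2}$. So the second integral is $\tilde O\{(y+\epsilon)^{1/2}\}$. Since $y\ge\epsilon^{1.01}$ and $r\epsilon^{3/2}\ge1$,

$$\|\Theta(G_l)\|_{op}\lesssim\epsilon^{-0.015}ry^{1/2}.$$

We have $\phi_y(G_l)\preceq2M_l^\le/y$ when $4y\le\eta$, and $\phi_y(G_l)\preceq2M_l/y$ always. Using (B.3) when $4y\le\eta$ and (B.1) otherwise,

$$y^{1/2}\,\mathrm E\sum_{l\ge1}\operatorname{tr}\{\phi_y(G_l)A_l\}\lesssim\epsilon^{0.595}r .$$

Put $j_l=\{\operatorname{tr}P_l-\operatorname{tr}\Pi_l(\epsilon^{1.01})\}_+$. W.o.p., $j_l\le\sum_y\operatorname{tr}\{\phi_y(G_l)P_l\}$, a sum of $O(\log r)$ terms. Lemma 7 now gives

$$\mathrm E\sum_{l\ge1}j_l^2\lesssim r^2\epsilon^{0.58}.$$

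If $m\le r^{5/3}$, then $m=\epsilon^{-5/2}$, and the Cauchy–Schwarz inequality gives $\mathrm E\sum_lj_l\lesssim r\epsilon^{-0.96}$. Otherwise $r=\epsilon^{-3/2}$, and $j_l\le j_l^2$ gives $\mathrm E\sum_lj_l\lesssim r\epsilon^{-0.92}$. Both bounds are $o(N)$.

At most $2r$ eigenvalues of the $A_l$ exceed $1/2$, so $\sum_{l\ge1}(\overline k_l-\operatorname{tr}P_l)\le2r=o(N)$. With Lemma 3(a), we conclude that $\mathrm E\sum_{l\ge1}(\overline k_l-k_l)_+=o(N)$. This and (B.5) prove (ii).

*Step 5: the causal covariate.* We have $S_0=tI+K$. By (B.1), the expected number of its eigenvalues outside $[1,3]$ is $\lesssim\epsilon r$. In particular, $\mathrm E\,\overline k_0=o(r)$.

Let $m\ge r$. Standard Gaussian net bounds give, with probability tending to one,

$$\Big\|\sum_lG_l\Big\|_{op}\le3m^{1/2},\qquad\sum_lG_l^2\succeq\frac m2I,\qquad\sup_{\|c\|_2=1}\Big\|\sum_lc_lG_l\Big\|_{op}^2\le\frac{Cm}r .$$

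Suppose that $S_0w=0$ for a unit vector $w$. Then $S_lw=-G_lw+\gamma A_lw$, so $\sum_{l\ge1}w^TS_lw\le Cm^{1/2}$.

Let $\Pi$ project onto the eigenvalues of $S_0$ above $3$. Since $S_l\succeq0$ and $\|(I-\Pi)S_l(I-\Pi)\|_{op}\le C$, we have $\|(I-\Pi)S_lw\|^2\le Cw^TS_lw$. Also, $\sum_l\|A_lw\|^2\le1$, and the third bound above gives $\sum_l\|\Pi G_lw\|^2\le Cm\,\tau\Pi$. Thus

$$\frac m2\le\sum_l\|G_lw\|^2\le Cm^{1/2}+Cm\,\tau\Pi .$$

As $\tau\Pi\to0$ in probability, such a $w$ exists with probability tending to zero. This proves (iii). $\square$

**Proof of Theorem 4.** By Theorems 1 and 3,

$$\sum_{l\ge1}|\operatorname{rank}\widehat B_l-k_l|=o_p(N).$$

The $k_l$ are independent and bounded by $r$, so $\operatorname{var}(\sum_lk_l)\le rN=o(N^2)$. Hence

$$\widehat R=N+o_p(N),\qquad\widehat s=mP(k_1\ge1)+o_p(N).$$

For (i), use (A.1). Lemma 1(a) gives $k_l\sim N/m$ uniformly in $l$, so the claim about individual ranks follows from Markov's inequality.

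For (ii), use (A.2) and the convergence of $r^{2/3}(\max_j\mu_j-2)$ to $\mathrm{TW}_1$ (Tracy and Widom 1996).

For (iii), (A.2) gives $u\to\infty$ and $\frac23u^{3/2}\sim\log(m/r^{5/3})$. Since $\int_u^\infty g\sim u^{1/2}\int_u^\infty(x-u)g$, we get $N\sim a^{-1}r^{5/3}u^{1/2}$. By Lemma 1(b) and (c),

$$\mathrm E(k_1-1)_+\le2\,\mathrm E\lfloor k_1/2\rfloor=o(\mathrm Ek_1),$$

so $mP(k_1\ge1)\sim N$. $\square$

**Proof of Theorem 5.** In the notation of the proof of Theorem 1,

$$\widehat B_0^M=bUV^T+\nu W_0,\qquad\widehat B_l^M=\rho\widehat B_0^M+\kappa\nu W_l .$$

Each of these matrices is a positive multiple of $bUV^T+\nu\{W_0+o(1)\}$. Its leading singular vectors therefore converge, up to a common sign, to $Uw$ and $Vw$. Here $w$ is the leading eigenvector of $U^TW_0V+V^TW_0^TU$, whose eigenvalue is almost surely simple.

The subgradient inequalities for the spectral norm at $\rho\widehat B_0^M$ and at $\widehat B_l^M$ give

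$$\frac{\|\widehat B_l^M\|_{op}-\|\widehat B_0^M\|_{op}}{\kappa\nu}\to w^TU^TW_lVw-\frac{bh^{1/2}}{2\sigma}.$$

Given $W_0$, the first terms on the right are independent standard normal variables. The second term equals $\gamma(r/8)^{1/2}$. This proves the first claim. The second follows from the Gaussian tail bound, Theorem 1, and Theorem 3(iii). $\square$

## Appendix C: Interpretations of $\Lambda$

Let $\gamma=0$ and $D=I$. The dual of (4) minimizes $\operatorname{tr}\Lambda$ subject to $\Lambda\succeq G_l$ for $0\le l\le m$, so $\Lambda$ is a matrix analogue of the maximum of $G_0,\dots,G_m$. The feasible families $A$ are quantum measurements, and (5) is the optimality condition of Yuen, Kennedy, and Lax (1975). Theorem 3 thus describes the optimal measurement for discriminating the maximally mixed state and many small GOE perturbations of it, with priors proportional to their traces.

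The proof also gives the optimal value. By (B.3), $\mathcal V=rt+\|F\|^2+o_p(\epsilon r)$. In the regime of Theorem 4(i), Lemma 1(a) gives $\|F\|^2\sim\frac27(2-t)r$, and hence

$$\frac1r\operatorname{tr}\Lambda=2-\Big\{\frac57+o_p(1)\Big\}\Big(\frac{15\pi}{8m}\Big)^{2/5}.$$
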